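# The Fusion Error Exponent of Consensus for Long Line Networks with Few Transmitters and Packet Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus approach to distributed compressed sensing, sensors on a line run $I$ averaging iterations, and some of them then report to a sink over erasure channels. We determine how accurately the sink can recover the compressed vector. We assume that the step size and the mean number of received packets per sensor are at most $1/(2R+1)$, where $R$ is the communication radius, and we let the network size tend to infinity before $I$. The least normalized mean-square error is then $e^{-\mathcal EI+o(I)}$ for an explicit $\mathcal E$. A local linear rule attains this exponent. No rule that does not use the measurement matrix, linear or not, exceeds it. At low communication cost, $\mathcal E$ is quadratic in the cost. Its constant is $\pi^2-8$ for random transmitters, and an elementary function of the erasure probability $p\in(0,1)$ for equispaced ones.

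## I. Introduction

A sensor network can save bandwidth towards its sink by mixing measurements locally, at the price of delay. Lindberg, Graell i Amat and Wymeersch [1] studied this tradeoff for $N$ sensors on a line. Their sensors run $I$ consensus iterations on random projections of the data. Then $L$ of them transmit over erasure channels, and the sink averages the packets that arrive. The resulting bound on the squared error is proportional to $\mu_2^{2I}$, where $\mu_2$ is the second eigenvalue of the consensus matrix. Since $\mu_2\to1$ as $N\to\infty$, it shows no gain from a fixed number of iterations in a long network. It is noted in [1] that the bound is loose. This raises the question of how much the same packets can deliver.

Prior work gives partial answers. Agreement of all nodes on a nearest-neighbor line takes order $N^2$ iterations for a large class of algorithms [2], but the sink does not need agreement. In approximate gradient coding [3], [4], a sum is estimated from randomly erased linear combinations. There, weights adapted to the erasures give exponentially small error for specially designed codes. The accompanying lower bound is the probability that a term appears in no received packet. For consensus, this gives a bound on the exponent that is linear in the cost, whereas we show that the truth is quadratic. In [5], the least-squares problem behind our weights is proposed for quadrature on graphs, and theoretical guarantees are asked for. For the related Gaussian kernel, [6] proves exponential convergence of interpolation, and [7] approximates the mean error for random noisy samples. We know of no earlier exact exponent for the present problem.

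In this paper, we keep the in-network processing of [1] and optimize the fusion at the sink. We consider long networks whose step size and received packet density are at most $1/(2R+1)$. Our contributions are:

- A local linear fusion rule with an explicit error exponent, and a matching lower bound for all rules that do not use the measurement matrix.
- The least delay for a given cost as the target error tends to zero, with closed-form constants at low cost.

The proofs borrow two known techniques: Blaschke products in optimal recovery [8], and $\bar\partial$-estimates in interpolation problems [9]. The main new step is the explicit solution of a free boundary problem, which makes the two bounds meet.

*Notation:* Vectors and matrices are boldface, $\mathbf 1$ is the all-one vector, and $\boldsymbol\delta_k$ is the $k$th unit vector. Logarithms are natural, and integrals without limits are over $\mathbb R$. We write $\hat F(\theta)=\int F(s)e^{-i\theta s}ds$, and similarly for sequences. We use the probability average
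$$\langle f\rangle=\frac1\pi\int\frac{f(t)}{\cosh t}\,dt .$$

## II. System Model

### A. Sensor and Network Model

The sensors are located at $0,\dots,N-1$. Two of them are neighbors if their distance is at most the integer $R\ge1$. Put $\nu=2R+1$. The consensus matrix $\mathbf P$ is the identity minus $\xi$ times the graph Laplacian. As in [1], $I$ iterations cause the delay $D=2RI$.

After these iterations, $L$ sensors transmit. The normalized cost is $\lambda=\lim_{N\to\infty}L/N$. Each packet is erased independently with probability $p$, and $\Lambda$ is the set of sensors whose packets arrive. We treat two choices of transmitters.

- *Random*, as in [1]. They form a uniform $L$-subset, and $0\le p<1$. Put $m=1$ and $r=(1-p)\lambda$.
- *Equispaced*. They are the multiples of an integer $m=1/\lambda$, and $0<p<1$. Put $r=1-p$.

The received density is $q=(1-p)\lambda=r/m$. Throughout, the parameters $R,\xi,\lambda,p$ are fixed, and
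$$0<\xi\le1/\nu,\qquad 0<q\le1/\nu. \tag{1}$$
The second condition holds whenever the cost is at most that of the clustering scheme in [1].

In both cases, the law of $\Lambda$ on a window of fixed length converges as $N\to\infty$, uniformly in the position of the window. The limit contains each point of $m\mathbb Z$ independently with probability $r\in(0,1)$. We call it the *infinite model*. On $\mathbb Z$, $\mathbf P$ is the convolution with frequency response
$$\mu(\theta)=1-2\xi\sum_{j=1}^R(1-\cos j\theta).$$

### B. Signal Model

Sensor $k$ observes $z_k=x_k+n_k$, where the $n_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. The signal has $K=o(N)$ nonzero discrete Fourier coefficients, and $\mathsf{SNR}=\|\mathbf x\|_2^2/(N\sigma^2)$ is fixed. We use sparsity only through the bound $\max_kx_k^2\le K\sigma^2\mathsf{SNR}=o(N)$.

The measurement matrix $\mathbf A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries and columns $\mathbf a_k$. The noise, $\mathbf A$ and $\Lambda$ are independent. The packet of sensor $k$ is
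$$\mathbf w_k(I)=\sum_l(\mathbf P^I)_{kl}\,\mathbf a_lz_l .$$

### C. Goal

The sink estimates $\mathbf y=\mathbf A\mathbf z$ and passes the estimate to a sparse decoder. A *fusion rule* is any measurable function $\hat{\mathbf y}$ of $\Lambda$ and the received packets. As in [1], the sink uses $\mathbf A$ only in the later decoding step. We seek the least value of
$$\mathsf e_N(I)=\frac{\mathbb E\|\hat{\mathbf y}-\mathbf y\|_2^2}{\mathbb E\|\mathbf y\|_2^2},\qquad \mathbb E\|\mathbf y\|_2^2=N\sigma^2(1+\mathsf{SNR}).$$

## III. Background

### A. Linear Fusion

Let $\hat{\mathbf y}=\sum_kc_k\mathbf w_k(I)$, where $\mathbf c$ is supported on $\Lambda$. Then
$$\mathbb E_{\mathbf A}\|\hat{\mathbf y}-\mathbf y\|_2^2=\sum_kz_k^2d_k^2,\qquad \mathbf d=\mathbf 1-\mathbf P^I\mathbf c. \tag{2}$$

The rule of [1] is $c_k=N/|\Lambda|$, with random transmitters. Its error is estimated there by $\Phi\mu_2^{2I}$, where $\Phi\to(1-q)/q$. Accordingly, [1, Thm. 2] enlarges the tolerance of basis pursuit denoising by the factor $1+\sqrt{(1+\mathsf{SNR})\Phi\mu_2^{2I}}$.

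The actual error of this rule follows from the variance formula for sampling without replacement:
$$\mathbb E\{d_k^2\mid|\Lambda|\}=\frac N{|\Lambda|}\,\frac{N-|\Lambda|}{N-1}\Big((\mathbf P^{2I})_{kk}-\frac1N\Big).$$
With $v=-\mu''(0)=\xi R(R+1)\nu/3$, Laplace's method gives
$$\lim_{N\to\infty}\mathsf e_N(I)=\frac{1-q}{2\pi q}\int_{-\pi}^{\pi}\mu^{2I}d\theta\sim\frac{1-q}{q\sqrt{4\pi vI}}\qquad(I\to\infty). \tag{3}$$
Exponential decay in a long network therefore requires a different rule.

### B. Tools from Complex Analysis

We use three classical results. Write $\zeta=s+i\eta$ and $\omega=t+i\tau$.

*Beurling's theorem* [10]. Let $\Xi\subset\mathbb Z$ and $\vartheta>0$ satisfy $\lim_{T\to\infty}\sup_a|\Xi\cap[a,a+T]|/T<\vartheta/\pi$. Then there is a constant $C$ with the following property. All data on $\Xi$ of modulus at most $1$ are interpolated by an entire function with $|F(\zeta)|\le Ce^{\vartheta|\eta|}$.

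*Hörmander's theorem* [11, Thm. 4.4.2]. If $U$ is subharmonic on $\mathbb C$, then $\bar\partial f=f_0$ has a solution with
$$\int_{\mathbb C}|f|^2e^{-2U}(1+|\zeta|^2)^{-2}\le\int_{\mathbb C}|f_0|^2e^{-2U},$$
provided the right side is finite.

*The Poisson–Jensen formula* [12]. The function $b(\omega)=\tanh(\omega/2)$ maps the strip $\mathcal S=\{|\tau|<\pi/2\}$ conformally onto the unit disc. Let $U$ be subharmonic in $\mathcal S$, and upper semicontinuous and bounded above on its closure. Then
$$U(0)\le\tfrac12\big\langle U(\cdot+\tfrac{i\pi}2)+U(\cdot-\tfrac{i\pi}2)\big\rangle+\frac1{2\pi}\int_{\mathcal S}\log|b|\;\Delta U. \tag{4}$$
Equality holds if $U$ is bounded and continuous on the closure.

## IV. Fusion using Local Interpolation

### A. Operation

The sink estimates the packet of every sensor and adds the estimates. For each sensor $j$, let $\sum_kc_{jk}\mathbf P^I\boldsymbol\delta_k$ be the orthogonal projection of $\mathbf P^I\boldsymbol\delta_j$ onto
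$$\operatorname{span}\{\mathbf P^I\boldsymbol\delta_k:\ k\in\Lambda,\ |k-j|\le I^2\}.$$
The sink outputs
$$\hat{\mathbf y}=\sum_j\sum_{k\in\Lambda}c_{jk}\,\mathbf w_k(I). \tag{5}$$
The weights do not depend on the signal.

### B. Cost and Delay

The number of packets and the delay are unchanged. The sink only needs to know who sent each packet. For fixed $I$, its work is linear in $N$.

### C. Fusion Performance

Let $V=-\log\mu$, which is finite on $[-\pi q,\pi q]$ by Lemma 1 in Appendix A. Define
$$\rho(t)=\frac{q\sinh^2(t/2)}{\sinh^2(t/2)+1-r},\qquad \Theta(t)=\int\frac{\rho(a)}{\cosh(t-a)}\,da. \tag{6}$$
Since $0\le\rho<q$, we have $0<\Theta<\pi q$. The exponent is
$$\boxed{\ \mathcal E=2\langle V(\Theta)\rangle=-\frac2\pi\int\frac{\log\mu(\Theta(t))}{\cosh t}\,dt.\ } \tag{7}$$
Thus $\mathcal E$ averages the attenuation per iteration over frequencies below the Nyquist frequency $\pi q$ of the received set.

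**Theorem 1.** *In the model of Section II, under (1), the rule (5) satisfies*
$$\limsup_{N\to\infty}\mathsf e_N(I)\le e^{-\mathcal EI+o(I)}\qquad(I\to\infty).$$

Appendix B contains the proof.

## V. A Lower Bound for All Fusion Rules

The next theorem shows that (7) cannot be improved.

**Theorem 2.** *In the model of Section II, under (1), every family of fusion rules satisfies*
$$\liminf_{N\to\infty}\mathsf e_N(I)\ge e^{-\mathcal EI-o(I)}\qquad(I\to\infty).$$
*This remains true if the rules are also given $\mathbf z$.*

Appendix C contains the proof. It uses rare stretches of order $I$ sensors in which the density of received packets follows a deformed copy of the profile $\rho$. For each such stretch, we construct an input that changes the sum but changes no received packet.

## VI. Results and Discussion

### A. Cost-Delay Tradeoff

Let $D^\star(\delta)$ be the least delay for which some family of fusion rules has $\limsup_N\mathsf e_N(I)\le\delta$.

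**Corollary 1.** *Under the assumptions of Theorems 1 and 2,*
$$D^\star(\delta)\sim\frac{2R}{\mathcal E}\log\frac1\delta\qquad(\delta\to0).$$
*Moreover,*
$$\Big|\frac{\mathcal E}{v\,\kappa(r)\,q^2}-1\Big|\le\frac{(\nu q)^2}2,\qquad \kappa(r)=\frac{\pi^2-8r^{-1}\arcsin^2\!\sqrt r}{1-2r}, \tag{8}$$
*where $\kappa(1/2)=4\pi-\pi^2$ by continuity.*

Appendix D contains the proof.

By (3), plain averaging needs a delay of order $\delta^{-2}$. The best rule needs order $\log(1/\delta)$. For random transmitters, $r=q$ and $\kappa(0^+)=\pi^2-8$, so
$$\lim_{\lambda\to0}\,\lim_{\delta\to0}\ \frac{\lambda^2D^\star(\delta)}{\log(1/\delta)}=\frac{2R}{(\pi^2-8)\,v\,(1-p)^2}.$$
In this regime, halving the cost quadruples the least delay.

### B. Robustness to Packet Erasures

The table lists $\lim_{\lambda\to0}\mathcal E/(v\lambda^2)$, evaluated from (8).

| Transmitters | Limit | $p\downarrow0$ | $p=0.05$ | $p=0.2$ | $p=0.5$ |
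|---|---|---|---|---|---|
| Random | $(1-p)^2(\pi^2-8)$ | 1.87 | 1.69 | 1.20 | 0.47 |
| Equispaced | $(1-p)^2\kappa(1-p)$ | 9.87 | 5.39 | 2.55 | 0.67 |

The attenuation at the Nyquist frequency would suggest the constant $\pi^2$. Random transmitters fall short of it by the factor $\pi^2/(\pi^2-8)\approx5.28$. Equispaced transmitters approach it as $p\downarrow0$, but slowly, since
$$\kappa(1-p)=\pi^2-8\pi\sqrt p+O(p).$$
At low cost, erasing 5% of their packets removes about 45% of the exponent.

## VII. Conclusion

Under (1), we found the exact error exponent for recovering the compressed vector from consensus packets on a long line. It determines the least delay at high accuracy and its dependence on cost and erasures. The lower bound concerns the fusion step. It does not cover other in-network protocols, or decoders that process the packets jointly with $\mathbf A$. Larger step sizes, quantized packets, and short networks in which the ends matter remain to be studied.

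## Appendix A: Preliminary Lemmas

Put $\theta_0=\pi q\le\pi/\nu$.

**Lemma 1.** *On $[0,\theta_0]$ we have $\mu>0$, $V''>0$ and $q^2V'''\le V'$. On $[\theta_0,\pi]$ we have $|\mu|\le\mu(\theta_0)$.*

*Proof.* Write $\mu=(1-\xi\nu)+\xi W$, where $1-\xi\nu\ge0$ and
$$W(\theta)=\sum_{|j|\le R}\cos j\theta=\frac{\sin(\nu\theta/2)}{\sin(\theta/2)}.$$
On $[0,\pi/\nu]$, termwise differentiation gives $W'\le0$, $W''<0$ and $W'''\ge0$. On $[\pi/\nu,\pi]$ we have $|W|\le1/\sin(\pi/(2\nu))=W(\pi/\nu)$. This proves the last claim.

It also gives $\mu\ge2\xi\nu/\pi$ on $[0,\pi/\nu]$. There, $V''=-\mu''/\mu+V'^2>0$. Using $|W'|\le\nu^2/4$ and $|W''|\le\nu^3/12$, we obtain
$$V'''=-\frac{\mu'''}\mu+V'\Big(-\frac{3\mu''}\mu+2V'^2\Big)\le\Big(\frac\pi8+\frac{\pi^2}{32}\Big)\nu^2V'\le\frac{V'}{q^2}.\qquad\blacksquare$$

Define
$$\eta_0=V'(\theta_0),\qquad Q(\eta)=\max_{|\theta|\le\theta_0}\{\theta\eta-V(\theta)\},\qquad Y=V'(\Theta).$$
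The function $Q$ is even and convex. Its derivative is Lipschitz, is bounded by $\theta_0$, and equals $(V')^{-1}$ on $[-\eta_0,\eta_0]$.

Since $r<1$, the functions $\rho$, $\Theta$ and $Y$ have bounded derivatives of all orders. They are even. Also $0<\inf Y\le Y\le\eta_0$, because $\Theta(t)\to\theta_0$ as $|t|\to\infty$.

For $\omega\in\mathcal S$, let
$$Z(\omega)=\frac1\pi\int\frac{\sinh\omega\;Y(a)}{\cosh(\omega-a)\cosh a}\,da=\frac1\pi\int\big[\tanh(\omega-a)+\tanh a\big]Y(a)\,da. \tag{9}$$
This function is holomorphic, odd, and real on $\mathbb R$. On $\mathcal S^+=\{0<\tau<\pi/2\}$, its imaginary part is the Poisson integral of the data $0$ on the lower edge and $Y$ on the upper edge. Hence
$$\operatorname{Im}Z(t\pm i\pi/2)=\pm Y(t),\qquad|\operatorname{Im}Z|\le\eta_0,$$
and $Z'$ is smooth and bounded on the closed strip.

For real $t$, the derivative $Z'(t)=\pi^{-1}\int Y(a)\cosh^{-2}(t-a)\,da$ lies between two positive constants. So $Z$ is an increasing bijection of $\mathbb R$. On $\mathbb R$, define
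$$\psi=-\tfrac1m\log(1-r+rb^2),\qquad\phi=b\circ Z^{-1},\qquad\rho_*=\rho\circ Z^{-1},\qquad\psi_*=\psi\circ Z^{-1}.$$
Both $\psi_*$ and $\log|\phi|$ decay exponentially at infinity. From (6) and $b'/b=1/\sinh t$,
$$m\rho=\frac{rb^2}{1-r+rb^2},\qquad\psi'(t)=-\frac{2\rho(t)}{\sinh t}. \tag{10}$$

**Lemma 2.** $\int\psi_*\,ds-2\langle Q(Y)\rangle=\mathcal E$.

*Proof.* Integration by parts, (9) and Fubini's theorem give
$$\int\psi_*\,ds=\int\psi Z'\,dt=\int\frac{2\rho(t)Z(t)}{\sinh t}\,dt=2\langle\Theta Y\rangle.$$
Now use $Q(Y)=\Theta Y-V(\Theta)$. $\blacksquare$

## Appendix B: Proof of Theorem 1

Let $\mathbf d^{(j)}$ be the residual of the $j$th projection in Section IV-A. We first show that, in the infinite model,
$$\mathbb E\|\mathbf d^{(j)}\|_2^2\le e^{-\mathcal EI+o(I)}\quad\text{uniformly in }j. \tag{11}$$
Translate $j$ to $0$. The possible points of $\Lambda$ then form one of the $m$ cosets of $m\mathbb Z$.

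*Step 1: Thinning.* Fix $\epsilon,T>0$ and let $I\ge T$. Choose an integer $n$ such that
$$\frac{\pi\lceil rn\rceil}{mn}<\theta_0+\epsilon,\qquad\frac{2T}{mn}\le\epsilon.$$
Partition $\mathbb Z$ into blocks of $mn$ consecutive integers. From each block contained in $[-TI,TI]$, keep the first $\lceil rn\rceil$ points of $\Lambda$, or all of them if there are fewer. Call the resulting set $\Lambda'$.

There are countably many finite strings of blocks with at most $\lceil rn\rceil$ marked points per block. Concatenating them gives one set $\Xi$ that contains a translate of every possible $\Lambda'$. Beurling's theorem applies to $\Xi$ with $\vartheta=\theta_0+\epsilon$. It therefore applies to all $\Lambda'$ with a single constant $C$, independent of $I$ and $\Lambda$.

*Step 2: A bound for each $\Lambda$.* Assume $\mathbf d^{(0)}\ne\mathbf 0$. Put $\mathbf g=\mathbf d^{(0)}/\|\mathbf d^{(0)}\|_2$ and $\mathbf f=\mathbf P^I\mathbf g$. By orthogonality, $\mathbf f$ vanishes on $\Lambda'$ and $f_0=\|\mathbf d^{(0)}\|_2$. Define
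$$F_1(\zeta)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\mu(\theta)^I\hat g(\theta)e^{i\theta\zeta}d\theta.$$
We have $(2\pi)^{-1}\int_{-\pi}^\pi|\hat g|\le1$. Together with Lemma 1, this gives
$$|F_1(\zeta)|\le e^{IQ(\eta/I)},\qquad|f_k-F_1(k)|\le e^{-IV(\theta_0)}\quad(k\in\mathbb Z).$$
In particular, $|F_1|\le e^{-IV(\theta_0)}$ on $\Lambda'$. By Step 1, there is an entire $F_2$ that equals $F_1$ on $\Lambda'$ and satisfies
$$|F_2(\zeta)|\le Ce^{-IV(\theta_0)+(\theta_0+\epsilon)|\eta|}\le Ce^{IQ(\eta/I)+\epsilon|\eta|}.$$

The function $(F_1-F_2)(IZ(\omega))$ is bounded on $\mathcal S$. It vanishes at $\omega=Z^{-1}(k/I)$ for every $k\in\Lambda'$. Apply (4) to the logarithm of its modulus, and add the bounds on $|f_0-F_1(0)|$ and $|F_2(0)|$. The result is
$$\|\mathbf d^{(0)}\|_2\le(1+C)\Big[e^{-IV(\theta_0)}+e^{I\langle Q(Y)\rangle+I\epsilon\eta_0}\prod_{k\in\Lambda'}|\phi(k/I)|\Big]. \tag{12}$$

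*Step 3: Averaging.* Consider one block. Let $\alpha\le1$ be the maximum of $\phi(k/I)^2$ on it. Its number $X$ of points of $\Lambda$ is binomial with parameters $n$ and $r$. Since $\alpha^r\le1-r+r\alpha$,
$$\mathbb E\,\alpha^{\min(X,\lceil rn\rceil)}\le\mathbb E\,\alpha^X+\alpha^{rn}\le2(1-r+r\alpha)^n.$$
The blocks are independent, and there are at most $\epsilon I$ of them. A Riemann sum therefore gives
$$\mathbb E\prod_{k\in\Lambda'}\phi(k/I)^2\le\exp\Big(\epsilon I-I\int_{-T}^T\psi_*\,ds+o(I)\Big).$$
Insert this in the square of (12). Let $I\to\infty$, and then $\epsilon\to0$ and $T\to\infty$. Lemma 2 and the inequality $\mathcal E\le2V(\theta_0)$ yield (11).

*Step 4: The finite network.* Since $\mathbf P^I\mathbf 1=\mathbf 1$, the rule (5) has $\mathbf d=\sum_j\mathbf d^{(j)}$. Each $\mathbf d^{(j)}$ has norm at most $1$ and is supported within distance $J=I^2+RI$ of $j$. Hence
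$$\mathbb E\,d_k^2\le(2J+1)\sum_{|j-k|\le J}\mathbb E\|\mathbf d^{(j)}\|_2^2.$$
If $k$ is farther than $2J+R$ from both ends, the expectations on the right converge uniformly to those of the infinite model. The number of other indices $k$ does not depend on $N$. Their contribution to $\sum_k(x_k^2+\sigma^2)\mathbb E\,d_k^2$ is thus $o(N)$. The theorem follows from (2) and (11). $\blacksquare$

## Appendix C: Proof of Theorem 2

We first solve the free boundary problem. Its solution attains equality in the Poisson–Jensen estimate used above.

**Lemma 3.** *There is a Lipschitz function $u:\mathbb C\to\mathbb R$ such that:*

(a) *$\Delta u\ge2\pi\rho_*(s)\,ds$ as distributions, where the measure on the right lies on the real axis;*

(b) *$u(s+i\eta)\le Q(\eta)$;*

(c) *$u(s)\le u(0)$ for real $s$, and $u(\zeta)-u(0)=o(|\zeta|)$ as $\zeta\to0$;*

(d) *$u(0)=\langle Q(Y)\rangle+\int\rho_*\log|\phi|\,ds$.*

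*Proof.* We construct the gradient of $u$ on $\mathcal S^+$, show that $Z$ is injective, and then transport the gradient by $Z$.

*The gradient.* Let $h$ be the bounded harmonic function on $\{0<\tau<\pi\}$ that equals $\pi\rho(t)$ on both edges. It is smooth up to the edges, has bounded derivatives, and satisfies $0\le h\le\theta_0$. On the line $\tau=\pi/2$, symmetry gives $\partial_\tau h=0$, and the Poisson formula gives $h=\Theta$. Put
$$\tilde h(t+i\tau)=-\int_\tau^{\pi/2}\partial_th(t+i\tau')\,d\tau'.$$
Then $H=h+i\tilde h$ is bounded and holomorphic on $\mathcal S^+$. The function $\tilde h$ is odd in $t$ and vanishes on the upper edge. Also $H(0)=0$. We claim that
$$-\theta_0/2\le\tilde h\le0\qquad(t\ge0,\ 0\le\tau\le\pi/2). \tag{13}$$

The bounded harmonic function $\partial_th$ vanishes on $t=0$. On the two edges of $\{t>0,\ 0<\tau<\pi\}$ it equals $\pi\rho'\ge0$. So $\partial_th\ge0$ for $t\ge0$, which proves the upper bound.

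For the lower bound, put $S=\sinh(\omega/2)$ and $H_0=\theta_0S/(S+i\sqrt{1-r})$. Since $\operatorname{Im}S\ge0$, the function $H_0$ is bounded on $\mathcal S^+$. For $t\ge0$ we have $\operatorname{Re}S\ge0$, and hence
$$\operatorname{Im}H_0=-\frac{\theta_0\sqrt{1-r}\,\operatorname{Re}S}{|S+i\sqrt{1-r}|^2}\in[-\theta_0/2,\,0].$$
On $\mathbb R$, $\operatorname{Re}H_0=\pi\rho=\operatorname{Re}H$. By Schwarz reflection, $\tilde h-\operatorname{Im}H_0$ extends evenly in $\tau$ to a bounded harmonic function on $\mathcal S$. It vanishes on $t=0$ and is nonnegative on both edges for $t\ge0$. It is therefore nonnegative for $t\ge0$, which proves (13).

*Injectivity of $Z$.* On $\mathcal S^+$, consider the bounded function
$$G=V'(h)\cos(\tilde h/q)-\operatorname{Im}Z.$$
By (13), the cosine is nonnegative. Lemma 1 then gives
$$\Delta G=|H'|^2\big(V'''(h)-q^{-2}V'(h)\big)\cos(\tilde h/q)\le0.$$
On the upper edge, $G=V'(\Theta)-Y=0$. On the lower edge, $G\ge0$, with strict inequality for small $t\ne0$. Thus $G>0$ in $\mathcal S^+$. In particular,
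$$0\le\operatorname{Im}Z\le V'(h). \tag{14}$$

By Hopf's boundary lemma, $\partial_\tau G<0$ on the upper edge. There $\partial_\tau h=\tilde h=0$, so $\partial_\tau G=-\operatorname{Re}Z'$. The bounded harmonic function $\operatorname{Re}Z'$ is thus positive on both edges of $\mathcal S^+$, and hence on its closure. Integrating $Z'$ along segments shows that $Z$ is injective there.

Moreover, $Z(t+i\tau)=Z(t)+O(1)$, so $Z$ is proper. It therefore maps the upper edge onto the graph of a smooth positive function over $\mathbb R$. It maps $\mathcal S^+$ onto the region $\Omega$ between the real axis and this graph.

*Construction of $u$.* The region $\Omega$ is simply connected, so there is a harmonic function $u$ on it with
$$\partial_\eta u+i\,\partial_su=H\circ Z^{-1}.$$
At the point $Z(t+i\pi/2)$ of the graph, its gradient is $(0,\Theta(t))=(0,Q'(Y(t)))$. This is also the gradient of $Q(\eta)$ at that point. So we can choose the additive constant such that $u=Q(\eta)$ on the whole graph. Set $u=Q(\eta)$ above the graph, and extend $u$ evenly in $\eta$.

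The resulting function is Lipschitz and is $C^1$ off the real axis. Across the axis, $\partial_\eta u$ jumps by $2\pi\rho_*$. The rest of $\Delta u$ has density $0$ in $Z(\mathcal S)$ and $Q''\ge0$ outside. This proves (a).

By (14), $\partial_\eta u\ge Q'(\eta)$ in $\Omega$. Integrating downwards from the graph proves (b). Property (c) follows from (13), the oddness of $\tilde h$, and $H(0)=0$. Finally, $u\circ Z$ is bounded and continuous on the closed strip, with boundary values $Q(Y)$. The equality case of (4) gives (d). $\blacksquare$

We now prove the theorem. Fix $\epsilon_0<1$ such that $\mu>0$ on $[0,\theta_0+2\epsilon_0]$, and let $0<\epsilon<\epsilon_0$. Constants $C$ may change from line to line and depend only on the fixed model parameters. Constants $C_\epsilon$ and $c_\epsilon>0$ may also depend on $\epsilon$. We take $I$ large in terms of $\epsilon$. Steps 1–4 take place in the infinite model.

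*Step 1: A rare reception pattern.* Let $B$ be the distribution function, normalized by $B(0)=0$, of the signed measure
$$dB(a)=\sum_{k\in\Lambda}\delta_k(da)-\rho_*(a/I)\,da.$$
For a large absolute constant $C_0$, define the event
$$\mathcal A=\{0\notin\Lambda,\ \ |B(a)|\le C_0|a|^{2/3}\text{ for all }a\in\mathbb R\}.$$

Under a new law $\tilde{\mathbb P}$, let each $k\in m\mathbb Z$ belong to $\Lambda$ independently with probability $m\rho_*(k/I)$. This probability is zero for $k=0$. Since $m\rho_*\le1$ is monotone on each half-line, $|\tilde{\mathbb E}B(a)|\le2$. By Hoeffding's inequality, for integers $k\ne0$ and $c>0$,
$$\tilde{\mathbb P}\{|B(k)-\tilde{\mathbb E}B(k)|>c|k|^{2/3}\}\le2e^{-2c^2|k|^{1/3}}.$$
Also, $B$ varies by at most $2$ on each unit interval, and $|B(a)|\le|a|$ for $|a|<1$. A union bound gives $\tilde{\mathbb P}(\mathcal A)\ge3/4$ for large $C_0$.

By (10),
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=2\sum_{k\in\Lambda}\log|\phi(k/I)|+m\sum_{k\in m\mathbb Z}\psi_*(k/I).$$
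The functions $\psi_*$, $\rho_*\log|\phi|$ and $\rho_*\log^2|\phi|$ are continuous and decay exponentially. Under $\tilde{\mathbb P}$, this random variable therefore has variance $O(I)$ and mean
$$I\int\big(2\rho_*\log|\phi|+\psi_*\big)\,ds+o(I)=I\big(\mathcal E+2u(0)\big)+o(I),$$
by Lemmas 2 and 3(d). Chebyshev's inequality now gives
$$\mathbb P(\mathcal A)\ge\tfrac12e^{-I(\mathcal E+2u(0)+\epsilon)}. \tag{15}$$

*Step 2: An entire function vanishing on $\Lambda$.* Fix $\Lambda\in\mathcal A$ and put
$$\Pi(\zeta)=\lim_{T\to\infty}\int_{-T}^T\log|1-\zeta/a|\,dB(a).$$
The $a$-derivative of the integrand has modulus at most $|\zeta|/(|a||a-\zeta|)$. Integration by parts shows that the tails converge locally uniformly, so $\Delta\Pi=2\pi\,dB$. For $\eta\ne0$, it also gives
$$|\Pi(\zeta)|\le C_0\int\frac{|\zeta|\,da}{|a|^{1/3}|a-\zeta|}\le C|\zeta|^{2/3}\log\frac{2|\zeta|}{|\eta|}.$$
Since $\rho_*\le q$, the function $\Pi+\theta_0|\eta|$ is subharmonic. Its mean over a unit circle then gives
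$$\Pi(\zeta)\le C(1+|\zeta|^{3/4})\qquad(\zeta\in\mathbb C).$$
Furthermore, $|\Pi|\le C$ on $|\zeta|\le1/2$. Indeed, $dB$ has a bounded density on $(-1,1)$, and the remaining integral is bounded by integration by parts.

Put $u_I(\zeta)=I[u(\zeta/I)-u(0)]$ and $U=u_I+\Pi$. By Lemma 3(a), $U$ is subharmonic. It satisfies $|U|\le C$ on $|\zeta|\le1/2$. Near each $k\in\Lambda$, it equals $\log|\zeta-k|+O(1)$.

Let $\chi$ be a fixed smooth cutoff that is supported in $|\zeta|<1/2$ and equals $1$ near $0$. Solve $\bar\partial f=\bar\partial\chi/\zeta$ by Hörmander's theorem. Then $F_0=\chi-\zeta f$ is entire, $F_0(0)=1$, and
$$\int_{\mathbb C}|F_0|^2e^{-2U}(1+|\zeta|^2)^{-3}\le C.$$
Since $e^{-2U}$ is not integrable near any point of $\Lambda$, the function $F_0$ vanishes on $\Lambda$. The mean value inequality on unit discs and the Lipschitz property of $u$ give
$$|F_0(\zeta)|\le C\exp\big(u_I(\zeta)+C|\zeta|^{3/4}\big).$$

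Following Ingham [13], multiply $F_0$ by
$$\prod_{j\ge1}\frac{\sin(a_j\zeta)}{a_j\zeta},\qquad a_j=\frac\epsilon5\,j^{-5/4}.$$
We have $\sum a_j\le\epsilon$ and $|\sin\zeta/\zeta|\le e^{|\eta|}\min(1,1/|\zeta|)$. Counting the indices with $a_j|\zeta|\ge e$ bounds the product by $\exp(1+\epsilon|\eta|-c_\epsilon|\zeta|^{4/5})$. We obtain an entire $F_1$ with
$$F_1(0)=1,\qquad F_1|_\Lambda=0,\qquad|F_1(\zeta)|\le C_\epsilon(1+|\zeta|)^{-6}e^{u_I(\zeta)+\epsilon|\eta|}. \tag{16}$$

*Step 3: Making the integral large.* We claim that, for all large $I$ and all $\Lambda\in\mathcal A$, some $|\vartheta|\le\epsilon$ satisfies $|\hat F_1(\vartheta)|\ge1$.

Suppose this fails along a sequence with $I\to\infty$. By Lemma 3(c), $u_I\to0$ locally uniformly, and $u_I\le0$ on $\mathbb R$. By (16), Montel's theorem and dominated convergence, a subsequence of the functions $F_1$ converges locally uniformly and in $L^1(\mathbb R)$. Its limit satisfies
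$$F_\infty(0)=1,\qquad|F_\infty(\zeta)|\le C_\epsilon(1+|\zeta|)^{-6}e^{\epsilon|\eta|}.$$
By the Paley–Wiener theorem, $\hat F_\infty$ is supported in $[-\epsilon,\epsilon]$. On this interval $|\hat F_\infty|\le1$. Fourier inversion gives $1\le\epsilon/\pi$, a contradiction.

Put $F(\zeta)=F_1(\zeta)e^{-i\vartheta\zeta}/\hat F_1(\vartheta)$. Then $\hat F(0)=1$ and $F|_\Lambda=0$. By Lemma 3(b),
$$|F(\zeta)|\le C_\epsilon(1+|\zeta|)^{-6}\exp\big(IQ(\eta/I)-Iu(0)+2\epsilon|\eta|\big).$$

*Step 4: Undoing the consensus.* For $\gamma\ge0$, move the Fourier integral to the line $\operatorname{Im}\zeta=-I\gamma\operatorname{sgn}\theta$. This gives
$$|\hat F^{(j)}(\theta)|\le C_\epsilon\exp\big(I[Q(\gamma)+(2\epsilon-|\theta|)\gamma-u(0)]\big),\qquad0\le j\le4.$$
Letting $\gamma\to\infty$ shows that $\hat F(\theta)=0$ for $|\theta|>\theta_0+2\epsilon$. Note that $\theta_0+2\epsilon<\pi$.

For the remaining $\theta$, put $\theta_1=\min(|\theta|,\theta_0)$ and $\gamma=V'(\theta_1)\le\eta_0$. Then
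$$Q(\gamma)-|\theta|\gamma\le-V(\theta_1)\le-V(\theta)+C\epsilon.$$
So $\hat F\mu^{-I}$, extended by zero to $[-\pi,\pi]$ and then periodically, is of class $C^4$. Its derivatives of orders $0$ to $4$ are bounded by $C_\epsilon I^4e^{I(C\epsilon-u(0))}$.

Let $\mathbf g$ be the sequence with this Fourier transform. Then $(\mathbf P^I\mathbf g)_k=F(k)$ and $\sum_kg_k=1$. After taking real parts, we still have $\sum_kg_k=1$, and for large $I$,
$$(\mathbf P^I\mathbf g)|_\Lambda=0,\qquad|g_k|\le\frac{\Gamma}{(1+k^2)^2},\qquad\Gamma=e^{I(C\epsilon-u(0))}. \tag{17}$$

Almost surely, $\Lambda$ has infinitely many gaps longer than $2RI+2$ on each side of the origin. Truncate $\mathbf g$ at the midpoints of two distant gaps, one on each side. For $k\in\Lambda$, the interval $[k-RI,k+RI]$ is either kept entirely or removed entirely. So (17) still holds, and the sum remains at least $1/2$ if the gaps are distant enough.

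Let $\mathcal B_n$ be the event that some real $\mathbf g$ supported in $[-n,n]$ satisfies (17) and $\sum_kg_k\ge1/2$. These events increase with $n$, and their union contains $\mathcal A$ up to a null set. Fix $n=n(I)$ with $\mathbb P(\mathcal B_n)\ge\mathbb P(\mathcal A)/2$. The event $\mathcal B_n$ depends only on $\Lambda\cap[-n-RI,n+RI]$.

*Step 5: The finite network.* Give $\mathbf z$ to the sink. Conditionally on $\mathbf z$ and $\Lambda$, the packets and $\mathbf y$ are jointly centered Gaussian, with $M$ i.i.d. coordinates. The conditional mean is therefore linear with scalar weights. By (2), every rule satisfies
$$\mathbb E\|\hat{\mathbf y}-\mathbf y\|_2^2\ge\mathbb E\min_{\operatorname{supp}\mathbf c\subseteq\Lambda}\sum_kz_k^2d_k^2. \tag{18}$$

Consider a sensor $j\in m\mathbb Z$ farther than $n+R(I+1)$ from both ends. Call it *bad* if $\Lambda-j\in\mathcal B_n$ and
$$|z_{j+k}|\ge\frac{\sigma}{8(1+k^2)}\qquad\text{for all }|k|\le n.$$
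The second condition is independent of $\Lambda$. It has probability at least $1/2$, since $\mathbb P\{|z_l|<a\}\le a/\sigma$ and $\sum_k(1+k^2)^{-1}\le4$. The expected number of bad sensors is thus at least $N\,\mathbb P(\mathcal A)/(4m)-o(N)$.

Let $j$ be bad, with corresponding sequence $\mathbf g$. For every $\mathbf c$ supported on $\Lambda$, the symmetry of $\mathbf P$ and (17) give $\sum_kg_kd_{j+k}=\sum_kg_k\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac14\le\sum_{|k|\le n}\frac{(1+k^2)g_k^2}{z_{j+k}^2}\sum_{|k|\le n}\frac{z_{j+k}^2d_{j+k}^2}{1+k^2}\le\frac{256\,\Gamma^2}{\sigma^2}\sum_{|k|\le n}\frac{z_{j+k}^2d_{j+k}^2}{1+k^2}.$$
Summing over the bad sensors yields
$$\sum_kz_k^2d_k^2\ge\frac{\sigma^2}{4096\,\Gamma^2}\,\#\{\text{bad sensors}\}.$$
Combine this with (15), (17) and (18). The terms containing $u(0)$ cancel, and
$$\liminf_{N\to\infty}\mathsf e_N(I)\ge\frac{\mathbb P(\mathcal A)}{C\,\Gamma^2}\ge\frac1Ce^{-I(\mathcal E+C\epsilon)}.$$
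Since $\epsilon$ is arbitrary, the theorem follows. $\blacksquare$

## Appendix D: Proof of Corollary 1

For fixed $I$, a positive fraction of the sensors have no point of $\Lambda$ within distance $RI$. These sensors have $d_k=1$ in (18), so the limiting error is positive. Hence the required $I$ tends to infinity as $\delta\to0$. The formula for $D^\star$ now follows from Theorems 1 and 2.

For $|\theta|\le\pi q$, Taylor's theorem and $v\le\nu^2/12$ give
$$\frac{v\theta^2}2\Big(1-\frac{R^2\theta^2}{12}\Big)\le1-\mu(\theta)\le\frac{v\theta^2}2\le\frac{(\nu q)^2}2\le\frac12.$$
Since $a\le-\log(1-a)\le a+a^2$ on $[0,1/2]$, the ratio $V(\theta)/(v\theta^2/2)$ is within $(\nu q)^2/2$ of $1$. It remains to show that $\langle\Theta^2\rangle=\kappa(r)q^2$.

Substitute $\cos\alpha=\tanh t$. Then $\langle\cdot\rangle$ becomes the uniform average over $\alpha\in(0,\pi)$, and
$$\frac1{\cosh(t-a)}=\frac2{\sinh a}\sum_{j\ge1}b(a)^j\sin j\alpha.$$
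By Parseval's identity,
$$\langle\Theta^2\rangle=2\sum_{j\ge0}\Big(\int\frac{\rho(a)\,b(a)^j}{\sinh a}\,da\Big)^2,$$
where the added term $j=0$ vanishes by oddness. Let $\beta=2\arcsin\sqrt r$, so that $\cos\beta=1-2r$. Summing the geometric series gives
$$\langle\Theta^2\rangle=\frac12\iint\frac{f(a)f(a')}{\cosh((a-a')/2)}\,da\,da',\qquad f(a)=\frac{\rho(a)}{\sinh(a/2)}=\frac{2q\sinh(a/2)}{\cosh a+\cos\beta}.$$

The Fourier transform of $1/(\cosh a+\cos\beta)$ is $2\pi\sinh(\beta k)/(\sin\beta\,\sinh\pi k)$. Evaluating it at $k\pm i/2$ gives
$$|\hat f(k)|=\frac{2\pi q\,|\sinh\beta k|}{\sqrt r\,\cosh\pi k}.$$
The transform of $1/\cosh(a/2)$ is $2\pi/\cosh\pi k$. We also use the standard integral
$$\int\frac{\cosh2\beta k}{\cosh^3\pi k}\,dk=\frac{\pi^2-4\beta^2}{2\pi^2\cos\beta}\qquad(0\le\beta\le\pi),$$
understood by continuity at $\beta=\pi/2$. Plancherel's theorem now yields
$$\frac{\langle\Theta^2\rangle}{q^2}=\frac{2\pi^2}r\int\frac{\sinh^2\beta k}{\cosh^3\pi k}\,dk=\frac1{2r}\Big(\frac{\pi^2-4\beta^2}{\cos\beta}-\pi^2\Big)=\kappa(r).\qquad\blacksquare$$

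## References

[1] C. Lindberg, A. Graell i Amat, and H. Wymeersch, "Distributed compressed sensing for sensor networks with packet erasures," arXiv:1404.3078, 2014.

[2] A. Olshevsky, "Efficient information aggregation strategies for distributed control and signal processing," Ph.D. thesis, Ch. 6, arXiv:1009.6036, 2010.

[3] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771, 2017.

[4] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, 2021, arXiv:2006.09638.

[5] G. C. Linderman and S. Steinerberger, "Numerical integration on graphs: where to sample and how to weigh," arXiv:1803.06989, 2018.

[6] D. Yarotsky, "Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes," arXiv:1205.5961, 2012.

[7] P. Sollich and C. K. I. Williams, "Using the equivalent kernel to understand Gaussian process regression," in *Advances in Neural Information Processing Systems 17*, 2004.

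[8] K. Yu. Osipenko, "Optimal interpolation of analytic functions," *Math. Notes*, vol. 12, 1972.

[9] B. Berndtsson and J. Ortega-Cerdà, "On interpolation and sampling in Hilbert spaces of analytic functions," *J. Reine Angew. Math.*, vol. 464, 1995.

[10] A. Beurling, "Interpolation for an interval in $\mathbb R^1$," in *The Collected Works of Arne Beurling*, vol. 2. Birkhäuser, 1989.

[11] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[12] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995, Sec. 4.5.

[13] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.
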